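\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.2in]{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\Log}{Log}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}

\begin{document}
\title{A Two-Variable Matrix Rearrangement Inequality\\ and Its Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We extend the rearrangement inequality for $\Tr f(B^{1/2}AB^{1/2})$ to traces that depend jointly on $B$ and $B^{1/2}AB^{1/2}$. The new inequality also contains the Araki-Lieb-Thirring inequality, and we identify exactly the multipliers for which it is two-sided. As applications, we determine all real exponents for which the weighted rearrangement inequalities of Carlen and Lieb hold, add remainder terms to the unweighted inequality, and obtain a version for Euclidean Jordan algebras.
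\end{abstract}

\section{Introduction}
Hardy, Littlewood and P\'olya~\cite{HLP} showed that a sum $\sum_j u_jv_j$ is largest when the real vectors $u$ and $v$ are sorted alike and smallest when they are sorted oppositely. London~\cite{London} studied sums of the form $\sum_jf(u_jv_j)$, and a theorem of Lorentz~\cite{Lorentz} covers $\sum_jF(u_j,v_j)$ for supermodular functions $F$ of two variables. For positive definite matrices $A$ and $B$, the role of the product is played by
\[
C=B^{1/2}AB^{1/2}.
\]
Writing $\lambda_1(\cdot)\ge\dots\ge\lambda_n(\cdot)$ for eigenvalues, the one-variable matrix inequality reads as follows.

\begin{thm}[Yue {\cite[Theorem 3]{Yue}}]\label{thm:Yue}
If $f:\RR_{++}\to\RR$ is differentiable and $yf'(y)$ is increasing, then all positive definite $A,B\in\RR^{n\times n}$ satisfy
\[
\sum_{j=1}^nf\big(\lambda_{n-j+1}(A)\lambda_j(B)\big)\le\Tr f(C)\le\sum_{j=1}^nf\big(\lambda_j(A)\lambda_j(B)\big).
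\]
\end{thm}

The hypothesis says that $t\mapsto f(e^t)$ is convex. Theorem~\ref{thm:Yue} is therefore a form of the classical log-majorizations for products of matrices~\cite[Section III.4]{Bhatia}, and the possible spectra of $C$ have been described completely by Klyachko~\cite{Klyachko}. Much less is known when the trace carries a weight, because it then involves the eigenvectors of $C$ as well. The basic result of this kind is not covered by Theorem~\ref{thm:Yue}.

\begin{thm}[Carlen and Lieb {\cite[Theorems 3.1--3.2]{CL}}]\label{thm:CL}
For positive semidefinite $A,B$, $p\ge0$ and $q\ge1$,
\[
\sum_{j=1}^n\lambda_{n-j+1}^q(A)\lambda_j^{p+q}(B)\le\Tr(B^pC^q).
\]
When $q$ is moreover an integer, $\Tr(B^pC^q)\le\sum_j\lambda_j^q(A)\lambda_j^{p+q}(B)$.
\end{thm}

Two recent results come closest to ours. Liu and Cheng~\cite{LC} proved that $\Tr(h(B)B^qA^q)\le\Tr(h(B)C^q)$ for $0\le q\le1$ and positive increasing $h$, with the opposite inequality when $x^qh(x)$ is positive and decreasing. This yields weighted rearrangement bounds for those powers; see~\cite{Vuong} for obstructions to analogous comparisons at larger $q$. Nguyen, Nguyen and Le~\cite{NNL} obtained both rearrangement bounds for $\Tr(B^{-1}f(C))$ with $f$ operator convex.

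We allow the dependence on $B$ and $C$ to be given by a function $G:\RR_{++}^2\to\RR$ of two variables. Let $b_j=\lambda_j(B)$, and let $v_1,\dots,v_n$ be corresponding orthonormal eigenvectors. Define
\begin{gather*}
T_G=\sum_{j=1}^nv_j^*\,G(b_j,C)\,v_j,\\
L_G=\sum_{j=1}^nG\big(b_j,\lambda_{n-j+1}(A)b_j\big),\qquad U_G=\sum_{j=1}^nG\big(b_j,\lambda_j(A)b_j\big),
\end{gather*}
where $G(b_j,C)$ is the function $G(b_j,\cdot)$ applied to $C$. The number $T_G$ does not depend on the choice of eigenvectors, and $G(x,y)=h(x)f(y)$ gives $T_G=\Tr(h(B)f(C))$. It equals $L_G$ or $U_G$ when $A$ and $B$ commute and are sorted oppositely or alike. Here is our main result.

\begin{thm}\label{thm:main}
Let $r\in\RR$, let $m:\RR_{++}^2\to\RR$ be increasing in each variable, and suppose that
\begin{equation}\label{eq:G}
G(x,y)=G(x,1)+\int_1^y\Big(\frac ux\Big)^r m(x,u)\,\frac{du}{u}\qquad(x,y>0).
\end{equation}
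Then the following hold for all $n$ and all positive definite $A,B\in\mathbb C^{n\times n}$.
\begin{enumerate}
\item[(a)] If $(r^3-r)\,m\ge0$ everywhere, then $L_G\le T_G$.
\item[(b)] If $(r^3-r)\,m\le0$ everywhere, then $T_G\le U_G$.
\end{enumerate}
In particular, for $r\in\{-1,0,1\}$ and with no condition on the sign of $m$,
\begin{equation}\label{eq:two}
L_G\le T_G\le U_G .
\end{equation}
If $G$ extends continuously to $\RR_+^2$, the matrices may be positive semidefinite.
\end{thm}

Theorem~\ref{thm:Yue} is the case $r=0$, $m(x,y)=yf'(y)$. The choice $r=0$, $m=qx^py^q$ gives Theorem~\ref{thm:CL}, and $r=1$, $m=f'(y)$ gives the bounds of~\cite{NNL} for positive definite matrices. More generally, \eqref{eq:two} holds for $\Tr(h(B)f(C))$ whenever $x^rh(x)$ and $y^{1-r}f'(y)$ are both non-negative and increasing for some $r\in\{-1,0,1\}$. No operator monotonicity or operator convexity is required. At the other extreme, a constant $m$ and $r>0$ give the Araki-Lieb-Thirring inequality, in the form of a comparison between $\Tr(B^{-r}C^r)$ and $\Tr A^r$.

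The three exponents in \eqref{eq:two} cannot be supplemented, even by multipliers that are not powers.

\begin{thm}\label{thm:converse}
For a continuous function $w:\RR_{++}\to\RR$, consider the functions
\[
G(x,y)=\int_1^yw\Big(\frac ux\Big)m(x,u)\,\frac{du}u
\]
with $m$ increasing in each variable. Inequality \eqref{eq:two} holds for all these functions and all positive definite $A,B$ if and only if
\[
w(t)=\alpha t+\beta+\gamma t^{-1}\quad\text{with}\quad\alpha,\beta,\gamma\ge0 .
\]
The condition is already necessary for real $2\times2$ matrices.
\end{thm}

Our proof does not use the stationarity argument of~\cite{Yue,NNL}. We decompose $G$ into truncated powers, with a threshold that varies from one eigenvector of $B$ to the next. The lower bound is then tested on a subspace supplied by the lemma behind Wielandt's minimax principle. For $r>1$ we also use complex interpolation, in the way it is used for Araki-Lieb-Thirring inequalities in~\cite{SBT}. The two tools fit together because the unitary matrices $B^{\ii t}$ that arise from interpolation preserve the constraints on Wielandt's subspace.

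Section~\ref{sec:aux} collects the tools, and Section~\ref{sec:main} proves Theorems~\ref{thm:main} and~\ref{thm:converse}. Section~\ref{sec:app} treats the exponents in Theorem~\ref{thm:CL}, remainder terms in Theorem~\ref{thm:Yue}, and the question raised in~\cite{Yue} about Euclidean Jordan algebras.

\subsection{Notation}
We write $\RR_+=[0,\infty)$, $\RR_{++}=(0,\infty)$ and $t_+=\max\{t,0\}$. The words increasing and decreasing are meant in the weak sense. The cone of $n\times n$ Hermitian positive definite matrices is $\PP_n$, the Loewner order is $\preceq$, and the Frobenius norm is $\fro{\cdot}$. For a subspace $S$, the orthogonal projector onto $S$ is $P_S$, and $X_S$ is the compression of $X$ to $S$, viewed as an operator on $S$. Unless stated otherwise, $A,B\in\PP_n$, the symbols $C,b_j,v_j$ are as above, and
\[
a_j=\lambda_{n-j+1}(A),\qquad V_j=\Span\{v_1,\dots,v_j\},\qquad V^j=\Span\{v_j,\dots,v_n\}.
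\]
Thus $a_j$ increases and $b_j$ decreases with $j$.

\section{Auxiliary Results}\label{sec:aux}
Besides the Courant-Fischer, Cauchy interlacing and Loewner-Heinz theorems (see~\cite{Bhatia}), we need two known facts.

\begin{prop}[Araki, Lieb and Thirring \cite{Araki,LT}]\label{prop:ALT}
For positive semidefinite $X,Y$, we have $\Tr(X^{1/2}YX^{1/2})^r\le\Tr(X^rY^r)$ if $r\ge1$, and the opposite inequality if $0<r\le1$.
\end{prop}

\begin{prop}[Wielandt; see {\cite[Theorem III.3.4]{Bhatia}}]\label{prop:W}
Let $(e_j)$ and $(e'_j)$ be orthonormal bases of $\mathbb C^n$, and let $\emptyset\ne J\subseteq\{1,\dots,n\}$. Some subspace $S$ of dimension $|J|$ has both a basis $(x_j)_{j\in J}$ with $x_j\in\Span\{e_1,\dots,e_j\}$ and a basis $(x'_j)_{j\in J}$ with $x'_j\in\Span\{e'_j,\dots,e'_n\}$.
\end{prop}

By the Gram-Schmidt process, both bases of $S$ may be taken orthonormal. The first lemma puts Proposition~\ref{prop:W} in the form we need.

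\begin{lem}\label{lem:S}
Let $\emptyset\ne J\subseteq\{1,\dots,n\}$ and $r>0$.
\begin{enumerate}
\item[(i)] Some subspace $S$ has an orthonormal basis $x_j\in V_j$, $j\in J$, and satisfies $\Tr(A_S)^r\ge\sum_{j\in J}a_j^r$.
\item[(ii)] Some subspace $S$ has an orthonormal basis $x_j\in V^j$, $j\in J$, and satisfies $\Tr(A_S)^r\le\sum_{j\in J}a_j^r$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $J=\{j_1<\dots<j_k\}$, and choose an orthonormal basis with $Ae_j=a_je_j$. For (i), apply Proposition~\ref{prop:W} to $(v_j)$ and $(e_j)$. Then $S\cap\Span\{e_{j_l},\dots,e_n\}$ has dimension at least $k-l+1$, so the $l$-th smallest eigenvalue of $A_S$ is at least $a_{j_l}$. For (ii), exchange the two bases. Then $S\cap\Span\{e_1,\dots,e_{j_l}\}$ has dimension at least $l$, so that eigenvalue is at most $a_{j_l}$.
\end{proof}

The second lemma is a summation by parts.

\begin{lem}\label{lem:Abel}
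Let $M_1,\dots,M_n$ be positive semidefinite, and let $(z_j)_{j\in J}$ be vectors with $\sum_{j\in J}z_jz_j^*\preceq I$. Suppose that either $M_1\succeq\dots\succeq M_n$ and $z_j\in V_j$ for all $j\in J$, or $M_1\preceq\dots\preceq M_n$ and $z_j\in V^j$ for all $j\in J$. Then
\[
\sum_{j\in J}z_j^*M_jz_j\le\sum_{j=1}^nv_j^*M_jv_j .
\]
\end{lem}

\begin{proof}
In the first case, put $M_{n+1}=0$ and $Z_l=\sum_{j\in J,\,j\le l}z_jz_j^*$. Since $Z_l\preceq I$ and its range lies in $V_l$, we have $Z_l\preceq P_{V_l}$. Hence
\[
\sum_{j\in J}z_j^*M_jz_j=\sum_{l=1}^n\Tr\big((M_l-M_{l+1})Z_l\big)\le\sum_{l=1}^n\Tr\big((M_l-M_{l+1})P_{V_l}\big)=\sum_{j=1}^nv_j^*M_jv_j .
\]
Reversing the order of the indices gives the second case.
\end{proof}

The third lemma is an instance of Stein's interpolation theorem, compare~\cite{SBT}. We give the short direct argument.

\begin{lem}\label{lem:interp}
If $r\ge1$ and $X\in\mathbb C^{n\times k}$ has orthonormal columns, then
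\[
\Tr(X^*AX)^r\le\sup_{t\in\RR}\fro{C^{r/2}B^{-r/2+\ii t}X}^2 .
\]
\end{lem}

\begin{proof}
Denote the left side by $\tau$ and the right side by $\Lambda$. Put $K=X^*AX\in\PP_k$ and $F(z)=C^{rz/2}B^{-rz/2}X$. Since $F(1/r)^*F(1/r)=K$, we can write $F(1/r)=WK^{1/2}$ with $W^*W=I$. The entire function
\[
g(z)=\Tr\big(K^{r-rz/2}W^*F(z)\big)
\]
is bounded on the strip $0\le\operatorname{Re}z\le1$, and $g(1/r)=\tau$. If $\operatorname{Re}z=0$, then $W^*F(z)$ is a contraction, so $|g(z)|\le\Tr K^r=\tau$. If $\operatorname{Re}z=1$, then $\fro{F(z)}^2\le\Lambda$, so $|g(z)|\le(\tau\Lambda)^{1/2}$ by the Cauchy-Schwarz inequality. The three-lines theorem gives $\tau\le\tau^{1-1/r}(\tau\Lambda)^{1/(2r)}$, that is, $\tau\le\Lambda$.
\end{proof}

Finally, we record a family of real $2\times2$ examples. Given $s,\rho>0$, $\tau\in\RR$ and $\omega\in[0,1]$, let $B=\Diag(e^s,e^{-s})$. Let $C$ be symmetric with eigenvalues $e^{\tau\pm\rho}$, the larger one having the eigenvector $(\sqrt{1-\omega},\sqrt\omega)^\top$. Computing the trace and determinant of $A=B^{-1/2}CB^{-1/2}$ shows that its eigenvalues are $e^{\tau\pm d}$, where $d\ge0$ and
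\begin{equation}\label{eq:d}
\cosh d=(1-\omega)\cosh(\rho-s)+\omega\cosh(\rho+s).
\end{equation}
For this pair,
\begin{equation}\label{eq:T2}
T_G=\sum_{\epsilon=\pm1}\Big[(1-\omega)\,G\big(e^{\epsilon s},e^{\tau+\epsilon\rho}\big)+\omega\,G\big(e^{\epsilon s},e^{\tau-\epsilon\rho}\big)\Big].
\end{equation}

\section{Main Results}\label{sec:main}
We begin with truncated powers. Fix $r>0$ and thresholds $0<\phi_1\le\dots\le\phi_n$, and put
\[
g_j^+(y)=b_j^{-r}(y^r-\phi_j^r)_+,\qquad g_j^-(y)=b_j^{-r}(\phi_j^r-y^r)_+ .
\]
In analogy with the introduction, let
\[
T^\pm=\sum_{j=1}^nv_j^*g_j^\pm(C)v_j,\qquad L^\pm=\sum_{j=1}^ng_j^\pm(a_jb_j),\qquad U^\pm=\sum_{j=1}^ng_j^\pm\big(\lambda_j(A)b_j\big).
\]

\begin{prop}\label{prop:lower}
We have $L^+\le T^+$ if $r\ge1$, and $L^-\le T^-$ if $0<r\le1$.
\end{prop}

\begin{proof}
Put $\psi_j=(\phi_j/b_j)^r$. Then $L^+=\sum_j(a_j^r-\psi_j)_+$ and $L^-=\sum_j(\psi_j-a_j^r)_+$.

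\emph{The case $r\ge1$.} Let $J=\{j:a_j^r>\psi_j\}$. As $T^+\ge0$, we may assume that $J\ne\emptyset$. Take $S$ and $(x_j)_{j\in J}$ from Lemma~\ref{lem:S}(i), and let $X$ be the matrix with columns $x_j$. The matrices
\[
M_j=B^{-r/2}(C^r-\phi_j^rI)_+B^{-r/2}
\]
decrease with $j$, and $T^+=\sum_jv_j^*M_jv_j$. For every $t\in\RR$, the vectors $z_j=B^{\ii t}x_j$ are orthonormal, and $z_j\in V_j$ because $V_j$ is invariant under $B$. Lemma~\ref{lem:Abel} and the inequality $Y_+\succeq Y$ for Hermitian $Y$ give
\[
T^+\ge\sum_{j\in J}z_j^*M_jz_j\ge\fro{C^{r/2}B^{-r/2+\ii t}X}^2-\sum_{j\in J}\phi_j^r\,x_j^*B^{-r}x_j .
\]
Since $x_j\in V_j$, we have $x_j^*B^{-r}x_j\le b_j^{-r}$. Taking the supremum over $t$ and using Lemma~\ref{lem:interp}, we obtain
\[
T^+\ge\Tr(A_S)^r-\sum_{j\in J}\psi_j\ge\sum_{j\in J}(a_j^r-\psi_j)=L^+ .
\]

\emph{The case $0<r\le1$.} Let $J=\{j:a_j^r<\psi_j\}$, which we may again assume non-empty. Take $S$ and $(x_j)_{j\in J}$ from Lemma~\ref{lem:S}(ii), and put
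\[
Z=B^{-1/2}S,\qquad N=B^{-1/2}P_SB^{-1/2}.
\]
The positive semidefinite matrix $N$ has range $Z$, and $NB\xi=\xi$ for $\xi\in Z$. Thus $N$ equals $(B_Z)^{-1}$ on $Z$ and vanishes on $Z^\perp$.

The vectors $B^{-1/2}x_j\in V^j$ form a basis of $Z$. Orthonormalize them, in decreasing order of $j$, for the inner product $\xi^*(B_Z)^r\eta$ on $Z$. This produces vectors $\xi_j\in Z\cap V^j$, $j\in J$, with
\[
\xi_j^*(B_Z)^r\xi_j=1\qquad\text{and}\qquad\sum_{j\in J}\xi_j\xi_j^*=N^r .
\]
From $N\preceq B^{-1}$ and the Loewner-Heinz theorem we get $N^r\preceq B^{-r}$. Hence the vectors $z_j=B^{r/2}\xi_j\in V^j$ satisfy $\sum_{j\in J}z_jz_j^*\preceq I$. We apply Lemma~\ref{lem:Abel} to the increasing family $M_j=B^{-r/2}(\phi_j^rI-C^r)_+B^{-r/2}$ and find
\begin{equation}\label{eq:Tminus}
T^-\ge\sum_{j\in J}\xi_j^*(\phi_j^rI-C^r)\xi_j=\sum_{j\in J}\phi_j^r\|\xi_j\|^2-\Tr(C^rN^r).
\end{equation}

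We bound the two terms separately. By Jensen's inequality for $t\mapsto t^r$, and since $\xi_j\in V^j$,
\[
1=\xi_j^*(B_Z)^r\xi_j\le\|\xi_j\|^2\Big(\frac{\xi_j^*B\xi_j}{\|\xi_j\|^2}\Big)^r\le\|\xi_j\|^2\,b_j^r .
\]
Therefore $\phi_j^r\|\xi_j\|^2\ge\psi_j$. Next, the matrix $Y=C^{1/2}B^{-1/2}P_S$ satisfies $YY^*=C^{1/2}NC^{1/2}$ and $Y^*Y=P_SAP_S$. Proposition~\ref{prop:ALT} thus gives
\[
\Tr(C^rN^r)\le\Tr(YY^*)^r=\Tr(A_S)^r\le\sum_{j\in J}a_j^r .
\]
Substituting both bounds into \eqref{eq:Tminus} yields $T^-\ge\sum_{j\in J}(\psi_j-a_j^r)=L^-$.
\end{proof}

For the upper bounds, the varying thresholds can be replaced by a single one.

\begin{prop}\label{prop:upper}
We have $T^+\le U^+$ if $0<r\le1$, and $T^-\le U^-$ if $r\ge1$.
\end{prop}

\begin{proof}
Put $d_j=\lambda_j(A)b_j$, and let $I_j$ be the closed interval with endpoints $\phi_j$ and $d_j$. For $i<j$ we have $\phi_i\le\phi_j$ and $d_i\ge d_j$, so neither of $I_i,I_j$ lies strictly to the left of the other. The intervals meet pairwise and hence have a common point $\theta>0$. For either sign,
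\[
\big(\pm(y^r-\phi_j^r)\big)_+\le\big(\pm(y^r-\theta^r)\big)_++\big(\pm(\theta^r-\phi_j^r)\big)_+\qquad(y>0),
\]
with equality at $y=d_j$ because $\theta\in I_j$. Replacing every $\phi_j$ by $\theta$ therefore cannot increase $U^\pm-T^\pm$. So we may assume that $\phi_1=\dots=\phi_n=\theta$.

The matrix $\tilde A=C^{1/2}B^{-1}C^{1/2}$ has the same eigenvalues as $A$. If $R$ is a spectral projector of $C$, then $(CR)^{1/2}B^{-1}(CR)^{1/2}=R\tilde AR$.

Suppose that $0<r\le1$. Let $R$ be the spectral projector of $C$ for $(\theta,\infty)$, and let $k$ be its rank. By Proposition~\ref{prop:ALT} and interlacing,
\begin{align*}
T^+&=\Tr\big((CR)^rB^{-r}\big)-\theta^r\Tr(RB^{-r})\le\Tr(R\tilde AR)^r-\theta^r\Tr(RB^{-r})\\
&\le\sum_{j\le k}\big(\lambda_j^r(A)-\theta^rb_j^{-r}\big)\le U^+ .
\end{align*}
If $r\ge1$, let $R$ instead be the spectral projector for $(0,\theta)$, again of rank $k$. The same two facts give
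\begin{align*}
T^-&=\theta^r\Tr(RB^{-r})-\Tr\big((CR)^rB^{-r}\big)\le\theta^r\Tr(RB^{-r})-\Tr(R\tilde AR)^r\\
&\le\sum_{j>n-k}\big(\theta^rb_j^{-r}-\lambda_j^r(A)\big)\le U^- .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The quantities $L_G,T_G,U_G$ are linear in $G$, and they coincide when $G$ depends on $x$ alone. They involve only values $G(b_j,y)$ with $y$ in the interval $[y_0,y_1]=[a_1b_n,a_nb_1]$, which contains the spectrum of $C$. In Steps 1--3 we assume that $m\ge0$ everywhere or $m\le0$ everywhere.

\emph{Step 1: $r>0$.} Suppose that $m\ge0$. For $t>0$ define
\[
\phi_j(t)=\inf\big(\{u\in[y_0,y_1]:m(b_j,u)>t\}\cup\{y_1\}\big).
\]
Since $m(b_1,\cdot)\ge\dots\ge m(b_n,\cdot)$, we have $\phi_1(t)\le\dots\le\phi_n(t)$. Since $m(b_j,\cdot)$ is increasing, the set $\{u\in[y_0,y_1]:m(b_j,u)>t\}$ differs from $(\phi_j(t),y_1]$ by at most one point. By \eqref{eq:G} and Fubini's theorem, for $y\in[y_0,y_1]$,
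\[
G(b_j,y)=G(b_j,y_0)+\frac1r\int_0^\infty b_j^{-r}\big(y^r-\phi_j(t)^r\big)_+\,dt .
\]
Integrating Propositions~\ref{prop:lower} and~\ref{prop:upper} over $t$ gives $L_G\le T_G$ if $r\ge1$ and $T_G\le U_G$ if $r\le1$.

If $m\le0$, define instead
\[
\phi_j(t)=\sup\big(\{u\in[y_0,y_1]:m(b_j,u)<-t\}\cup\{y_0\}\big).
\]
These thresholds again increase with $j$, and
\[
G(b_j,y)=G(b_j,y_1)+\frac1r\int_0^\infty b_j^{-r}\big(\phi_j(t)^r-y^r\big)_+\,dt .
\]
The two propositions now give $L_G\le T_G$ if $r\le1$ and $T_G\le U_G$ if $r\ge1$. This proves (a) and (b) for $r>0$.

\emph{Step 2: $r<0$.} The function $\tilde G(x,y)=G(1/x,1/y)$ satisfies \eqref{eq:G} with $\tilde r=-r$ and $\tilde m(x,y)=-m(1/x,1/y)$. The function $\tilde m$ is increasing in each variable, and $(\tilde r^3-\tilde r)\tilde m$ has the same sign as $(r^3-r)m$. The three quantities associated with $\tilde G$ and the pair $(A^{-1},B^{-1})$ are $L_G$, $T_G$ and $U_G$. Hence Step 1 applies.

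\emph{Step 3: $r=0$.} Keep $m$ and $G(\cdot,1)$ fixed, and define $G_\epsilon$ by \eqref{eq:G} with exponent $\epsilon$. Then $G_\epsilon\to G$ pointwise as $\epsilon\to0$. The number $\epsilon^3-\epsilon$ changes sign at $0$. By Steps 1 and 2, the lower bound therefore holds for $G_\epsilon$ on one side of $0$, and the upper bound holds on the other side. Both pass to the limit.

\emph{Step 4: general $m$.} If $r\notin\{-1,0,1\}$, the hypotheses of (a) and (b) force $m$ to have one sign. If $r\in\{-1,0,1\}$, write $m=\max\{m,0\}+\min\{m,0\}$. Each summand is increasing in both variables and has one sign, so \eqref{eq:two} follows by linearity.

Finally, suppose that $G$ is continuous on $\RR_+^2$. Then $T_G$ depends continuously on the positive semidefinite pair $(A,B)$. Indeed, this is clear for polynomials $G$, and it extends by uniform approximation because $|T_G|\le n\max_{j,k}|G(b_j,\lambda_k(C))|$. The last assertion follows by taking limits.
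\end{proof}

We turn to the characterization of the multipliers.

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Sufficiency follows by adding the three cases of \eqref{eq:two}. For necessity, we use the examples \eqref{eq:d}--\eqref{eq:T2} with three choices of $m$. Put $g(t)=\int_0^tw(e^u)\,du$.

First let $m=1$. Up to a function of $x$, we have $G(x,y)=g(\log(y/x))$. Then $L_G=U_G$, so $T_G$ equals their common value. With $\omega=\frac12$ and $\rho=s$, this says that
\begin{equation}\label{eq:fe}
g(\tau)+\tfrac12g(\tau+2s)+\tfrac12g(\tau-2s)=g(\tau+d)+g(\tau-d),\qquad\cosh d=\cosh^2s,
\end{equation}
for all $\tau\in\RR$ and $s>0$. Here $d^2=2s^2+\frac13s^4+O(s^6)$. For a smooth solution of \eqref{eq:fe}, comparing the coefficients of $s^4$ gives $\frac23g^{(4)}=\frac13(g''+g^{(4)})$. Since \eqref{eq:fe} is preserved under mollification, our $g$ satisfies $g^{(4)}=g''$ in the sense of distributions. Hence $g$ is a linear combination of $1,t,e^t,e^{-t}$, and $w(t)=\alpha t+\beta+\gamma/t$ with real coefficients.

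Next let $m$ be the indicator function of $\{x>1\}$. The inequality $L_G\le U_G$ becomes $g(\tau-d)\le g(\tau+d)$, where $\tau\in\RR$ and $d>0$ are arbitrary. Thus $w\ge0$, which forces $\alpha,\gamma\ge0$.

Lastly let $m$ be the indicator function of $\{y>1\}$, so that
\[
G(x,y)=\alpha\,\frac{(y-1)_+}{x}+\beta(\log y)_++\gamma\,x\Big(1-\frac1y\Big)_+ .
\]
Take $\tau=0$, $e^s=N$, $e^\rho=N^2$ and $\omega=N^{-2}$, and let $N\to\infty$. By \eqref{eq:d}, $e^d=2N+O(1/N)$. Consequently,
\begin{align*}
U_G&=G(N,Ne^d)=(2\alpha+\gamma)N+\beta\log(2N^2)+o(1),\\
T_G&=(1-N^{-2})\,G(N,N^2)+N^{-2}\,G(N^{-1},N^2)=(2\alpha+\gamma)N+\beta\log(N^2)+o(1).
\end{align*}
The inequality $T_G\le U_G$ now gives $\beta\ge0$.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{The Exponents in the Carlen-Lieb Inequalities}
For $p,q\in\RR$, put
\[
\Sigma^\uparrow=\sum_{j=1}^n\lambda_{n-j+1}^q(A)\lambda_j^{p+q}(B),\qquad\Sigma^\downarrow=\sum_{j=1}^n\lambda_j^q(A)\lambda_j^{p+q}(B).
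\]
Over commuting pairs with the given spectra, these are the two extreme values of $\Tr(B^pC^q)$. We determine when they remain extreme over all pairs. Parts of the positive assertions below can also be assembled from Theorem~\ref{thm:Yue}, Proposition~\ref{prop:ALT} and~\cite{CL,LC,NNL}. Theorem~\ref{thm:main} gives all of them at once and reaches the exact boundary.

\begin{coro}\label{coro:pq}
Let $p,q\in\RR$.
\begin{enumerate}
\item[(a)] The inequality $\Tr(B^pC^q)\ge\min\{\Sigma^\uparrow,\Sigma^\downarrow\}$ holds for all $n$ and all $A,B\in\PP_n$ if and only if $pq\ge0$ or $\max\{|p|,|q|\}\ge1$.
\item[(b)] The inequality $\Tr(B^pC^q)\le\max\{\Sigma^\uparrow,\Sigma^\downarrow\}$ holds for all $n$ and all $A,B\in\PP_n$ if and only if $pq\ge0$ or $\min\{|p|,|q|\}\le1$.
\end{enumerate}
\end{coro}

\begin{proof}
For every $r$, the function $G(x,y)=x^py^q$ satisfies \eqref{eq:G} with $m=qx^{p+r}y^{q-r}$. If $r$ lies between $-p$ and $q$, then $(p+r)(q-r)\ge0$, so either $m$ or $-m$ is increasing in both variables. Apply Theorem~\ref{thm:main} to $G$ or $-G$ accordingly. In either case, the inequality in (a) holds if $q(r^3-r)\ge0$, and the one in (b) holds if $q(r^3-r)\le0$.

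If $pq\ge0$, the choice $r=0$ gives both inequalities. If $pq<0$, the choices $r=q$ and $r=-p$ make $q(r^3-r)$ equal to $q^2(q^2-1)$ and $|pq|(p^2-1)$. This proves sufficiency.

For necessity, let $pq<0$. After inverting $A$ and $B$ if needed, we may assume that $p<0<q$. By continuity, it suffices to give counterexamples with $A$ singular. Take $B=\Diag(N,1)$ and $A=uu^\top$, where $u=(\sqrt\omega,\sqrt{1-\omega})^\top$. For $N>1$ we have $\Sigma^\uparrow=1$, $\Sigma^\downarrow=N^{p+q}$ and
\[
\Tr(B^pC^q)=(\omega N+1-\omega)^{q-1}\,(\omega N^{1+p}+1-\omega).
\]
Let $N\to\infty$. If $|p|,|q|<1$, choose $\omega=N^{-1-p}$. The trace is asymptotic to $2N^{p(1-q)}$, and $p(1-q)<\min\{0,p+q\}$, so the inequality in (a) fails. If $|p|,|q|>1$, choose $\omega=\frac12$. The trace is asymptotic to $2^{-q}N^{q-1}$, and $q-1>\max\{0,p+q\}$, so the inequality in (b) fails.
\end{proof}

The case $q=-p=r$ corresponds to a constant $m$. It shows that the sign conditions in Theorem~\ref{thm:main} cannot be dropped for any $r\notin\{-1,0,1\}$.

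\subsection{Remainder Terms}
The second variable can also be used to sharpen Theorem~\ref{thm:Yue} itself. Put
\[
\mathcal E(A,B)=\fro{\Log A}^2-\fro{\Log C-\Log B}^2 ,
\]
where $\Log$ is the matrix logarithm. The first term is the squared affine-invariant distance between $B$ and $C$, and the second is their squared log-Euclidean distance. Hence $\mathcal E\ge0$ by the exponential metric increasing property~\cite[Section 6.1]{BhatiaPD}. Clearly $\mathcal E$ vanishes on commuting pairs.

\begin{coro}\label{coro:rem}
Let $A,B\in\PP_n$ and $\mu\ge0$. Let $f$ be differentiable, with $yf'(y)-\mu\log y$ increasing on $[\lambda_n(A)\lambda_n(B),\lambda_1(A)\lambda_1(B)]$. Then
\[
\Tr f(C)\le\sum_{j=1}^nf\big(\lambda_j(A)\lambda_j(B)\big)-\frac\mu2\,\mathcal E(A,B).
\]
The constant $\frac12$ is best possible.
\end{coro}

\begin{proof}
After changing $f$ outside the stated interval, we may assume that the monotonicity holds on $\RR_{++}$. The function $G(x,y)=f(y)-\frac\mu2\log^2(y/x)$ satisfies \eqref{eq:G} with $r=0$ and
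\[
m(x,y)=yf'(y)-\mu\log y+\mu\log x .
\]
Moreover,
\[
T_G=\Tr f(C)-\frac\mu2\fro{\Log C-\Log B}^2,\qquad U_G=\sum_{j=1}^nf\big(\lambda_j(A)b_j\big)-\frac\mu2\fro{\Log A}^2 .
\]
The claim is therefore $T_G\le U_G$.

For optimality, take $f(y)=\frac12\log^2y$ and $\mu=1$, and use \eqref{eq:d}--\eqref{eq:T2} with $\tau=0$ and $\omega=e^{-2s}$. As $\rho\to\infty$, we have $d=\rho-s+\delta+o(1)$, where $\delta=\log(2-\omega)$. The gap in the upper bound of Theorem~\ref{thm:Yue} is $(d+s)^2-\rho^2=2\delta\rho+o(\rho)$, whereas
\[
\tfrac12\mathcal E=d^2-(\rho-s)^2-4\omega s\rho=2(\delta-2\omega s)\rho+o(\rho).
\]
The limiting ratio $1-2\omega s/\delta$ tends to $1$ as $s\to\infty$.
\end{proof}

For the powers $f(y)=y^q$ with $q>0$, we can apply \eqref{eq:two} with $r=0$ to $G(x,y)=y^q\big(1-(b_n/x)^q\big)_+$. Writing $\mathcal D=\Tr(B^{-q}C^q)-\Tr A^q$, we get
\[
\sum_{j=1}^n\lambda_{n-j+1}^q(A)\lambda_j^q(B)+\lambda_n^q(B)\,\mathcal D\ \le\ \Tr C^q\ \le\ \sum_{j=1}^n\lambda_j^q(A)\lambda_j^q(B)+\lambda_n^q(B)\,\mathcal D .
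\]
By Proposition~\ref{prop:ALT}, $\mathcal D\ge0$ for $q\ge1$ and $\mathcal D\le0$ for $q\le1$. So this strengthens the lower bound of Theorem~\ref{thm:Yue} in the first range and the upper bound in the second.

\subsection{Euclidean Jordan Algebras}
The conclusion of~\cite{Yue} asks whether Theorem~\ref{thm:Yue} extends to Euclidean Jordan algebras. The unweighted upper bound follows from a log-majorization of Tao, Jeong and Gowda~\cite{TJG}. We show that all of Theorem~\ref{thm:main} extends, and refer to~\cite{FK} for background.

Let $\mathcal V$ be a Euclidean Jordan algebra of rank $n$, with product $\circ$, trace $\tr$ and quadratic representation $P$. Let $a,b$ lie in the interior of its cone of squares, and put $c=P(b^{1/2})a$. Write $b=\sum_j\lambda_j(b)e_j$ in a Jordan frame. Define $L_G$ and $U_G$ from the eigenvalues of $a$ and $b$ as before, and let
\[
T_G=\sum_{j=1}^n\tr\big(e_j\circ G(\lambda_j(b),c)\big).
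\]

\begin{coro}
Statements (a) and (b) of Theorem~\ref{thm:main} hold in $\mathcal V$. In particular, if $f$ is differentiable and $yf'(y)$ is increasing, then
\[
\sum_{j=1}^nf\big(\lambda_{n-j+1}(a)\lambda_j(b)\big)\le\tr f\big(P(b^{1/2})a\big)\le\sum_{j=1}^nf\big(\lambda_j(a)\lambda_j(b)\big).
\]
\end{coro}

\begin{proof}
The subalgebra $\mathcal W$ generated by $a$, $b$ and the unit is Euclidean. By the Shirshov-Cohn theorem, a unital Jordan algebra with two generators is special~\cite{HOS}. Hence none of the simple ideals $\mathcal W_i$ of $\mathcal W$ is the exceptional algebra. By the classification in~\cite{FK}, each $\mathcal W_i$ is an algebra of Hermitian matrices over the reals, complex numbers or quaternions, or a spin factor. It therefore has a unital embedding $\pi_i$ into an algebra of complex Hermitian matrices with the product $\frac12(XY+YX)$.

The forms $\Tr\pi_i(u\circ v)$ and $\tr(u\circ v)$ are associative inner products on the simple algebra $\mathcal W_i$, so they are proportional~\cite[Proposition III.4.1]{FK}. Evaluating at the unit of $\mathcal W_i$ shows that the ratio is a positive rational number. A direct sum of copies of the $\pi_i$, with suitable multiplicities, is thus a unital homomorphism $\pi$ on $\mathcal W$ such that $\Tr\pi(u)=\kappa\tr u$ for a positive integer $\kappa$.

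Applying this identity to the powers of $u$ shows that $\pi(u)$ has the eigenvalues of $u$, each repeated $\kappa$ times. The map $\pi$ commutes with the functional calculus, and $\pi(c)=\pi(b)^{1/2}\pi(a)\pi(b)^{1/2}$. After grouping equal eigenvalues, $T_G$ involves only the spectral idempotents of $b$, which are polynomials in $b$. So the three quantities for the matrices $\pi(a),\pi(b)$ are $\kappa L_G$, $\kappa T_G$ and $\kappa U_G$, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Conclusion}
The rearrangement inequality for $\Tr f(B^{1/2}AB^{1/2})$ and the Araki-Lieb-Thirring inequality are special cases of one inequality for functions of two variables. Its scope is determined exactly for products of powers (Corollary~\ref{coro:pq}) and for two-sided multipliers (Theorem~\ref{thm:converse}). We have not characterized all functions $G$ that satisfy \eqref{eq:two}, nor all multipliers for which one of the two bounds holds. The fourth-order trace inequality for sums of Hermitian matrices proved by Kumar and Meka~\cite{KM} suggests that the latter question involves higher-order convexity.

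\end{document}
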